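# Optimal Communication and Number of Rounds for Degenerate U-statistics of Any Order

Claude

*Autonomous unpublished manuscript*

This paper has six sections. Section 1 determines how closely $K$ machines, sending $B$ bits each, can reproduce a full-sample degenerate U-statistic of order $q$. For every square-integrable kernel, the answer is given by reverse water-filling on the singular values of a random Hessian, up to constants that depend only on $q$. It is attained by $\lceil q/2\rceil$ rounds of linear summaries, and further interaction does not improve it. Section 2 shows that this number of rounds cannot be lowered. The tensor inequality behind these results is proved in Section 3, and the theorems are proved in Sections 4–6.

## 1 Properties of optimal distributed algorithms

Chen et al. (2023) show that within-machine pairs suffice to match the global U-estimator when the covariance $V_0$ of the projected score is non-degenerate. In the degenerate case, their Theorem S2 gives the rate $\sqrt K/N$ in place of the global rate $1/N$. For degeneracy of order $q$, within-machine averaging inflates the variance by the factor $K^{q-1}$. We ask how much communication is needed to recover the global statistic.

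Let $U_N(f)$ be the average of $f$ over all $q$-subsets of the $N=nK$ observations. We impose two conditions.

**(C1)** Machine $k$ holds $Z_{k,1},\dots,Z_{k,n}$. All observations are i.i.d. with law $P$ on a standard Borel space. We let $n\to\infty$, and $K=K_n\ge2$ is arbitrary.

**(C2)** The global statistic satisfies $S_N=N^{q/2}U_N(f)+o_{\mathbb P}(1)$. Here $q\ge2$, and $f\in L^2(P^q)$ is symmetric and nonzero, with $\int f(z,\cdot)\,dP(z)=0$.

A *protocol* proceeds in rounds and may use public and private coins. In each round, all machines simultaneously write a binary word, possibly empty, on a public board. The prefix-free code used by each machine, and the decision to stop, are determined by the board and the public coins. The first machine then computes $\widehat S$ from everything it knows.

The *cost* is the expected total number of bits divided by $K$. The *risk* of a sequence of protocols is
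$$\mathcal R=\sup_{M>0}\ \limsup_{n\to\infty}\ \mathbb E\min\{(\widehat S-S_N)^2,M\}.$$

Throughout, $\|\cdot\|$ is the Euclidean or Hilbert–Schmidt norm, and $C$ denotes constants depending only on the order. For a symmetric tensor $T$ of order $p$, let $I_p(T)$ be the associated Hermite polynomial. It equals $T(x,\dots,x)$ plus terms of degrees $p-2,p-4,\dots$. At a standard Gaussian argument, different orders are orthogonal, and
$$\mathbb E I_p(T)^2=p!\,\|T\|^2,\qquad \mathbb E\|\nabla^2I_p(T)\|^2=p(p-1)\,p!\,\|T\|^2. \tag{1}$$

Expand $f$ in an orthonormal basis $\phi_1,\phi_2,\dots$ of the centred functions in $L^2(P)$, and let $T$ be its coefficient tensor. The weak limit of $S_N$ is $I_q(T)(X)$, where $X$ is a standard Gaussian sequence. The Hessian
$$H=\nabla^2I_q(T)(X)$$
is a random Hilbert–Schmidt matrix, defined as an $L^2$ limit by (1). Let $s_1\ge s_2\ge\cdots$ be its singular values. For $B>0$, define
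$$D_f(B)=\mathbb E\sum_l\min(s_l^2,t_B),\qquad\text{where } t_B>0 \text{ solves }\quad \mathbb E\sum_l\log_+\frac{s_l^2}{t_B}=B.$$

**Theorem 1.** *Assume (C1) and (C2). There is a constant $C$, depending only on $q$, such that the following hold for every $B>0$.*

*(i) Every sequence of protocols of cost at most $B$, with any number of rounds, has $\mathcal R\ge C^{-1}D_f(CB)$.*

*(ii) Some sequence of protocols of cost at most $B$, with $\lceil q/2\rceil$ rounds, has $\mathcal R\le C\,D_f(B/C)$.*

**Corollary 1.** *Assume (C1) and (C2). Any sequence of protocols with cost at most $B$ and risk $\mathcal R$ can be replaced by one with $\lceil q/2\rceil$ rounds, cost at most $CB$ and risk at most $C\mathcal R$.*

**Corollary 2.** *Assume (C1). Let $\widehat\theta_N$ minimize a U-statistic risk $\mathcal L_N$ with a loss $\ell$ of degree $m$, and let $\theta^*$ minimize the population risk $\mathcal L_0$. Suppose that*
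$$\widehat\theta_N-\theta^*=-\nabla^2\mathcal L_0(\theta^*)^{-1}\nabla\mathcal L_N(\theta^*)+o_{\mathbb P}(N^{-q/2}).$$
*Suppose also that $-v_0^\top\nabla^2\mathcal L_0(\theta^*)^{-1}\nabla\ell(\theta^*;\cdot)$ is square-integrable and that its first nonzero Hoeffding component is $h_q$, with $q\ge2$. Then Theorem 1 applies to $S_N=N^{q/2}v_0^\top(\widehat\theta_N-\theta^*)$, with $f=\binom mq h_q$.*

Theorem 1 rests on a non-asymptotic and dimension-free result. In the *Gaussian model*, machine $k$ holds $X_k\sim\mathcal N(0,I_d)$, independently over $k$, and $X=K^{-1/2}\sum_kX_k$. The *error* of a protocol for a function $F$ is its mean squared error in estimating $F(X)$. For a matrix $M$, put
$$L(M)=\log\det(I+MM^\top).$$

**Theorem 2.** *Let $F$ be a polynomial of degree at most $q$ on $\mathbb R^d$, and let $K\ge2$.*

*(i) Every protocol for $F$ with cost $B$ and error $D$ satisfies $\mathbb EL(\nabla^2F(X))\le C(B+D)$.*

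*(ii) There is a protocol with $\lceil q/2\rceil$ rounds whose cost $B$ and error $D$ do not depend on $K$ and satisfy*
$$B+D\le C\{\mathbb EL(\nabla^2F(X))+\log(1+\operatorname{Var}F(X))\}.$$
*Its messages are randomly rounded affine functions of the $X_k$.*

**Remark 1.** For $q=2$, the $s_l$ are twice the absolute eigenvalues of the kernel. For $q\ge3$, a kernel generally has no spectral decomposition, and the random Hessian takes its place.

Part (i) of Theorem 1 holds even for algorithms that know $P$, so it constrains every distributed U-estimator. The protocol in part (ii) is designed for a given $P$, as when a test statistic is computed for a simple null hypothesis. We do not claim adaptation to an unknown $P$ or computational efficiency. The criterion throughout is distance to the global statistic.

**Remark 2.** Chen and Peng (2021) also study the loss from splitting a degenerate statistic, and Vogel et al. (2019) reduce the loss from splitting by repartitioning the data. These works analyse particular algorithms.

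The closest bounds for arbitrary protocols concern two parties and bilinear targets. They include the gap-Hamming bound of Chakrabarti and Regev (2012), the correlation bounds of Hadar et al. (2019), and the spectral bounds of Gopalan et al. (2025) for pairwise expectations under worst-case input distributions. The bilinear step in our lower bound belongs to this line of work. Like Sawettamalya and Yu (2026), it uses the conditional variance given the transcript.

Over finite groups, Tsang et al. (2013) use linear queries to lower the degree of a polynomial, and Hosseini et al. (2019) prove that linear sketches are optimal in one-way models. We know of no earlier characterization of the communication cost, or of the number of rounds, for general kernels of order $q\ge3$.

## 2 The case of fewer rounds

Let $q\ge3$. Let an observation consist of a row vector $A_1\in\mathbb R^{1\times r}$, matrices $A_2,\dots,A_{q-1}\in\mathbb R^{r\times r}$ and a column vector $A_q\in\mathbb R^{r}$. Suppose that all entries are centred and uncorrelated, with unit variance. The *chain kernel* is the symmetrization of
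$$r^{-(q-1)/2}A_1(z_1)A_2(z_2)\cdots A_q(z_q).$$
For this kernel, the limit of $S_N$ has variance one.

**Theorem 3.** *Assume (C1) and (C2) with the chain kernel, and let $K_n\ge q$.*

*(i) With $\lceil q/2\rceil$ rounds and cost at most $B$, one can achieve $\mathcal R\le C\exp\{-B/(Cr)\}$.*

*(ii) With at most $\lceil q/2\rceil-1$ rounds and cost at most $r^2/C$, every sequence of protocols has $\mathcal R\ge1/C$.*

**Remark 3.** Removing one round raises the cost of a small constant risk from $O(r)$ to order $r^2$, which is the cost of sending every local feature mean. Hence $\lceil q/2\rceil$ is the smallest number of rounds for which Corollary 1 is true. Kernels of chain form occur in the higher-order influence functions of Robins et al. (2008). The proof of (ii) is a Gaussian analogue of pointer chasing (Nisan and Wigderson, 1993).

## 3 Proofs of Lemmas 1–3

All spaces in this section are finite-dimensional. A *contraction* is a matrix of operator norm at most one. Put
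$$\kappa(M)=\sum_l\min\{s_l(M)^2,1\},\qquad \beta(\Sigma)=\log\det\Sigma^{-1}\quad(0\prec\Sigma\preceq I).$$

For a tensor $T$ and a set $S$ of its indices, let $\rho_S(T)=MM^\top$, where $M$ is $T$ arranged as a matrix with rows indexed by $S$. Then $\operatorname{tr}\rho_S(T)=\|T\|^2$. Applying a contraction to indices outside $S$ can only decrease $\rho_S(T)$.

Let $T_{ij}$ be the random matrix obtained by inserting independent standard Gaussian vectors into all indices other than $i$ and $j$. Define
$$\bar\kappa(T)=\sum_{i<j}\mathbb E\kappa(T_{ij}),\qquad \bar L(T)=\sum_{i<j}\mathbb EL(T_{ij}).$$

**Lemma 1.** *Neither $L(M)$ nor $\kappa(M)$ increases when $M$ is multiplied by a contraction. Moreover:*

*(a) $\log(1+\|M\|^2)\le L(M)\le\|M\|^2$, $\;L(aM)\le\max(1,a^2)L(M)$, and $L(M+M')\le2L(M)+2L(M')$.*

*(b) $L(M)\le L(\Sigma_1^{1/2}M\Sigma_2^{1/2})+\beta(\Sigma_1)+\beta(\Sigma_2)$.*

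*(c) $\kappa((M+M')/2)\le\kappa(M)+\kappa(M')$, and $\sum_{j\ge1}\kappa(2^{-j/2}M)\le4L(M)$.*

*(d) Given finitely many $\Sigma_i$, there is $\Sigma\succ0$ with $\Sigma\preceq\Sigma_i$ for all $i$ and $\beta(\Sigma)\le\sum_i\beta(\Sigma_i)$.*

**Lemma 2.** *Let $i,j,k$ be distinct indices of $T$, with $\rho_i(T)\preceq I$ and $\rho_j(T)\preceq I$. Let $T_z$ be obtained by inserting a standard Gaussian vector $z$ into index $k$, and let $r(z)\ge0$ have mean at most $r$. Then, for $\lambda\ge1$,*
$$\mathbb E\max_{Q_i,Q_j}\|Q_iQ_jT_z\|^2\le6\sqrt{3\lambda r}\,\|T\|+3\lambda^{-2}\|T\|^2.$$
*The maximum is over orthogonal projections of rank at most $r(z)$ acting on indices $i$ and $j$ respectively.*

**Lemma 3.** *For every symmetric tensor $T$ of order $p\ge2$, there is $0\prec\Sigma\preceq I$ such that*
$$\|(\Sigma^{1/2}\otimes\cdots\otimes\Sigma^{1/2}\otimes I)T\|^2+\beta(\Sigma)\le C\,\bar L(T).$$

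Lemma 3 is the main step. It turns low effective rank of the Hessian at a random point into one fixed set of directions to be measured. The last index is left unscaled, and this is what allows each round to remove two degrees.

The lemma is a quantitative counterpart of the fact that a polynomial with a degenerate Hessian is affine along large affine subspaces, which goes back to Gordan and Noether (1876). For $p=3$ it is related to the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991). Our induction was suggested by entanglement of assistance (Smolin et al., 2005). Inequality (2) below is a projection form of the operator weak monotonicity of Lin et al. (2023), and we prove it directly.

*Proof of Lemma 1.* Contractions do not increase singular values. The first two claims in (a) are scalar inequalities for the singular values. For positive semidefinite $A$ and $A'$,
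$$\det(I+A+A')\le\det(I+A)\det(I+A').$$
Together with $(M+M')(M+M')^\top\preceq2MM^\top+2M'M'^\top$, this gives the last claim in (a). It also gives (d), with $\Sigma^{-1}=I+\sum_i(\Sigma_i^{-1}-I)$.

For (b), use $\det(I+MM^\top)\le\det(\Sigma_1^{-1}+MM^\top)$, and then argue in the same way on the right.

The first claim in (c) follows from $\kappa(M)=\min_A\{\operatorname{rank}A+\|M-A\|^2\}$. For the second, $\sum_{j\ge1}\min(2^{-j}x,1)$ equals $x$ when $x\le2$ and is at most $2+\log_2x$ otherwise. In both cases it is at most $4\log(1+x)$. □

*Proof of Lemma 2.* Let $J$ be the spectral projection of $\rho_{ik}(T)$ for eigenvalues above $\lambda$. Let $J'$ be the corresponding projection of $\rho_{jk}(JT)$. Decompose
$$T=U+U'+J'JT,\qquad U=(I-J)T,\qquad U'=(I-J')JT.$$
We have $\rho_{ik}(U)=(I-J)\rho_{ik}(T)$, so $\rho_{ik}(U)\preceq\lambda I$ and $\rho_i(U)\preceq I$. Since $J$ does not act on index $j$, we have $\rho_j(JT)\preceq I$. Hence also $\rho_{jk}(U')\preceq\lambda I$ and $\rho_j(U')\preceq I$.

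We first show that
$$\|J'J\|_{\rm op}\le1/\lambda. \tag{2}$$
Because $J\preceq\rho_{ik}(T)/\lambda$, the partial trace of $J$ over index $k$ is at most $I/\lambda$. The same holds for $J'$.

Take orthonormal bases $(\psi_a)$ and $(\psi'_b)$ of the two ranges. For each value $u$ of index $k$, define matrices by $\Psi_u[x,a]=\psi_a(x,u)$ and $\Psi'_u[y,b]=\psi'_b(y,u)$. The two partial traces are $\sum_u\Psi_u\Psi_u^\top$ and $\sum_u\Psi'_u\Psi_u'^\top$.

On the three indices $i,j,k$, the ranges of $J$ and $J'$ have orthonormal bases $\psi_a\otimes e_y$ and $e_x\otimes\psi'_b$. Their matrix of inner products is $\sum_u\Psi_u\otimes\Psi_u'^\top$. The operator Cauchy–Schwarz inequality gives
$$\Big\|\sum_u(\Psi_u\otimes I)(I\otimes\Psi_u'^\top)\Big\|_{\rm op}\le\Big\|\sum_u\Psi_u\Psi_u^\top\Big\|_{\rm op}^{1/2}\Big\|\sum_u\Psi'_u\Psi_u'^\top\Big\|_{\rm op}^{1/2}\le\frac1\lambda,$$
which is (2). Consequently $\mathbb E\|(J'JT)_z\|^2\le\lambda^{-2}\|T\|^2$.

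Next, $\rho_i(U_z)=\sum_{u,v}z_uz_v\rho^{uv}$, where the $\rho^{uv}$ are the blocks of $\rho_{ik}(U)$. The formula for Gaussian fourth moments yields
$$\mathbb E\|\rho_i(U_z)\|^2\le\|\rho_i(U)\|^2+2\|\rho_{ik}(U)\|^2\le3\lambda\|T\|^2.$$
Also $\|Q_iU_z\|^2=\operatorname{tr}\{Q_i\rho_i(U_z)\}\le\sqrt{r(z)}\,\|\rho_i(U_z)\|$. Therefore
$$\mathbb E\max_{Q_i}\|Q_iU_z\|^2\le\sqrt{3\lambda r}\,\|T\|.$$
The same bound holds for $Q_jU'_z$. Adding the three contributions, with a factor 3, proves the lemma. □

*Proof of Lemma 3.* Until the last step, tensors need not be symmetric.

**Step 1: scaling.** If $A_1,\dots,A_p$ are symmetric contractions, then
$$\bar\kappa((A_1\otimes\cdots\otimes A_p)T)\le2^p\bar\kappa(T). \tag{3}$$
On the two free indices of $T_{ij}$, a contraction does not increase $\kappa$. On any other index, write $Az=(z^++z^-)/2$, where $z^\pm=Az\pm(I-A^2)^{1/2}z'$ and $z'$ is an independent copy of $z$. Both $z^\pm$ are standard Gaussian, so Lemma 1(c) costs a factor 2 for that index.

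Fix an index $k$, and set $\Sigma_k=I$. Choose $0\prec\Sigma_i\preceq I$, for $i\ne k$, to minimize
$$\|\widetilde T\|^2+\sum_{i\ne k}\beta(\Sigma_i),\qquad \widetilde T=(\Sigma_1^{1/2}\otimes\cdots\otimes\Sigma_p^{1/2})T. \tag{4}$$
A minimizer exists because $\beta$ diverges at singular matrices.

As a function of one $\Sigma_i$, the objective is $\operatorname{tr}(\rho\Sigma_i)+\beta(\Sigma_i)$ plus a constant, for some $\rho\succeq0$. This is strictly convex. Its constrained minimizer is $\max(\rho,I)^{-1}$, with the maximum taken eigenvalue by eigenvalue. Indeed, the gradient there is $-(I-\rho)_+$, which has nonnegative inner product with every feasible direction. Thus $\rho_i(\widetilde T)=\min(\rho,I)$, and
$$\rho_i(\widetilde T)\preceq I,\qquad\operatorname{rank}(I-\Sigma_i)\le\|\widetilde T\|^2\qquad(i\ne k). \tag{5}$$

**Step 2: induction on the order.** We prove two statements about tensors of order $p$.

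- $(\mathrm A_p)$ If $\rho_i(T)\preceq I$ for all indices $i$ except possibly one, then $\|T\|^2\le C\bar\kappa(T)$.
- $(\mathrm B_p)$ Every minimizer of (4) satisfies $\|\widetilde T\|^2\le C\bar\kappa(T)$.

By (3) and (5), $(\mathrm A_p)$ implies $(\mathrm B_p)$. Statement $(\mathrm A_2)$ holds because $\|M\|^2=\kappa(M)$ for a contraction $M$.

Let $p\ge3$ and assume $(\mathrm B_{p-1})$. Take $T$ as in $(\mathrm A_p)$, with exceptional index $p$, and insert a standard Gaussian vector $z$ into that index. For each $k\le p-1$, let $(\Sigma_i^{(k)})_i$ minimize (4) for $T_z$. Let $Q_i$ project onto the sum over $k$ of the ranges of $I-\Sigma_i^{(k)}$. Then $(I-Q_i)(\Sigma_i^{(k)})^{1/2}=I-Q_i$. By $(\mathrm B_{p-1})$ and (5),
$$\operatorname{rank}Q_i\le C\bar\kappa(T_z),\qquad\Big\|\prod_{i\ne k}(I-Q_i)T_z\Big\|^2\le C\bar\kappa(T_z).$$

The $Q_i$ act on different indices and so commute. On each joint eigenspace, either two of them equal one, or all but at most one vanish. Hence
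$$I\preceq\sum_{i<j}Q_iQ_j+\sum_k\prod_{i\ne k}(I-Q_i).$$
We evaluate this quadratic form at $T_z$ and take expectations. Since $\mathbb E\|T_z\|^2=\|T\|^2$ and $\mathbb E\bar\kappa(T_z)\le\bar\kappa(T)$, Lemma 2 with $\lambda=2p$ gives
$$\|T\|^2\le C\sqrt{\bar\kappa(T)}\,\|T\|+\tfrac38\|T\|^2+C\bar\kappa(T).$$
This implies $(\mathrm A_p)$.

**Step 3: summing over scales.** Take $k=p$, and let $g(s)$ be the minimum of (4) for the tensor $\sqrt s\,T$. Using the minimizer at $s$ as a candidate at $2s$, we obtain from $(\mathrm B_p)$ that
$$g(2s)\le g(s)+C\bar\kappa(\sqrt s\,T).$$
Also $g(s)\le s\|T\|^2\to0$ as $s\to0$. By Lemma 1(c),
$$g(1)\le C\sum_{j\ge1}\bar\kappa(2^{-j/2}T)\le C\bar L(T).$$
Finally, $\|\widetilde T\|^2=\langle T,(\Sigma_1\otimes\cdots\otimes\Sigma_p)T\rangle$ is increasing in each $\Sigma_i$. Lemma 1(d) therefore replaces $\Sigma_1,\dots,\Sigma_{p-1}$ by a single matrix $\Sigma$. □

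## 4 Proof of the Theorem Related to Gaussian Polynomials

We use three standard facts.

First, if a scalar or matrix polynomial $G$ has degree at most $p$, and its part of degree $p$ is $T(x,\dots,x)$ with $T$ symmetric, then
$$2^{-p}\sum_{\varepsilon\in\{\pm1\}^p}\varepsilon_1\cdots\varepsilon_p\,G\Big(\sum_i\varepsilon_ix_i\Big)=p!\,T(x_1,\dots,x_p). \tag{6}$$

Second, let the machines hold independent inputs $\xi_k$, and let $\Pi$ be the board together with the public coins. The inputs and private coins consistent with $\Pi$ form a product set, so the machines remain independent given $\Pi$. Moreover,
$$\sum_kI(\xi_k;\Pi)\le I(\xi_1,\dots,\xi_K;\Pi)\le\text{the expected total number of bits}. \tag{7}$$

Third, let $\gamma$ be the standard Gaussian law. The Gaussian maximum entropy property shows that a law $\nu$ with covariance $\Gamma$ satisfies
$$\Delta(\Gamma):=\operatorname{tr}(\Gamma-I)-\log\det\Gamma\le2\,\mathrm{KL}(\nu\|\gamma). \tag{8}$$
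The function $\Delta$ is convex.

Below, $T^\Sigma$ denotes $T$ with $\Sigma^{1/2}$ applied to every index.

*Proof of Theorem 2(i).* We use induction on $q$. The Hessian vanishes for $q\le1$. Let $q\ge2$, and let $T$ be the symmetric tensor of the part of $F$ of degree $q$.

**Step 1: $\bar L(T)\le C(B+D)$.** Split the machines into groups $\mathcal G_1\ni1$ and $\mathcal G_2$, each of size at least $K/3$. Give machine $k$ a standard Gaussian input $\xi_k$, and draw public standard Gaussian vectors $\omega_{k,i}$ for $3\le i\le q$. For every sign vector $\varepsilon$, run the protocol on
$$X_k^\varepsilon=(q-1)^{-1/2}\Big(\varepsilon_g\xi_k+\sum_{i\ge3}\varepsilon_i\omega_{k,i}\Big),\qquad k\in\mathcal G_g.$$
Each run has the correct input law. Let $\Pi$ collect the $2^q$ boards and all public variables. Put
$$z_g=|\mathcal G_g|^{-1/2}\sum_{k\in\mathcal G_g}\xi_k\quad(g=1,2),\qquad z_i=K^{-1/2}\sum_k\omega_{k,i}\quad(i\ge3),$$
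and let $M=T(\cdot,\cdot,z_3,\dots,z_q)$. By (6), a linear combination of the outputs estimates $z_1^\top Mz_2$ with error at most $CD$.

Let $\Gamma_g=\operatorname{Cov}(z_g\mid\Pi)$. Conditioning on $\Pi$ and on the inputs and coins of $\mathcal G_1$ gives
$$CD\ge\mathbb E\,z_1^\top M\Gamma_2M^\top z_1\ge\mathbb E\operatorname{tr}(\Gamma_1M\Gamma_2M^\top).$$
By conditional independence, $\Gamma_g$ is the average of $\operatorname{Cov}(\xi_k\mid\Pi)$ over $\mathcal G_g$. Convexity, (7) and (8) then give $\mathbb E\Delta(\Gamma_g)\le6\cdot2^qB$. This bound does not depend on $K$.

Set $\Sigma_g=\min(2\Gamma_g,I)$. Since $\log\{1/(2x)\}\le2(x-1-\log x)$ on $(0,1/2]$, we have $\beta(\Sigma_g)\le2\Delta(\Gamma_g)$. Lemma 1(a,b) yields
$$L(M)\le4\operatorname{tr}(\Gamma_1M\Gamma_2M^\top)+2\Delta(\Gamma_1)+2\Delta(\Gamma_2).$$
Taking expectations and using the symmetry of $T$ proves the claim.

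**Step 2: lowering the degree.** By Lemma 3 and Step 1, there is a fixed $\Sigma$ with
$$\|T^\Sigma\|^2+\beta(\Sigma)\le C(B+D).$$
Draw independent $\mu_k\sim\mathcal N(0,I-\Sigma)$, put $\mu=K^{-1/2}\sum_k\mu_k$, and define
$$F_\mu(x)=F(\mu+\Sigma^{1/2}x),\qquad G_\mu=F_\mu-I_q(T^\Sigma).$$
The polynomial $G_\mu$ has degree at most $q-1$.

For fixed $(\mu_k)$, machines holding standard Gaussian inputs $\xi_k$ can run the original protocol on $\mu_k+\Sigma^{1/2}\xi_k$. Regard this as a protocol for $G_\mu$. Averaged over $(\mu_k)$, its cost is $B$ and its error is at most $2D+2\,q!\,\|T^\Sigma\|^2$. We apply the induction hypothesis for each $(\mu_k)$ and average. With $\xi=K^{-1/2}\sum_k\xi_k$, this gives
$$\mathbb EL(\nabla^2G_\mu(\xi))\le C(B+D).$$

Now $\mu+\Sigma^{1/2}\xi$ is standard Gaussian, and $\nabla^2F_\mu(\xi)=\Sigma^{1/2}\nabla^2F(\mu+\Sigma^{1/2}\xi)\Sigma^{1/2}$. Lemma 1 and (1) give
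$$\mathbb EL(\nabla^2F(X))\le2\,\mathbb EL(\nabla^2G_\mu(\xi))+C\|T^\Sigma\|^2+2\beta(\Sigma)\le C(B+D).\qquad\square$$

*Proof of Theorem 2(ii).* Write
$$\Phi(F)=\mathbb EL(\nabla^2F(X))+\log(1+\operatorname{Var}F(X)).$$
A constant polynomial needs no communication. For $q\ge1$, expand $F=\sum_{p\le q}I_p(T_p)$. We construct one round that lowers the degree to $\max(q-2,0)$.

**Step 1: choosing what to measure.** Let $p\in\{q,q-1\}$ with $p\ge2$. The matrix polynomial
$$\tfrac12\{\nabla^2F(x)+(-1)^p\nabla^2F(-x)\}$$
has degree at most $p-2$, and its part of that degree is $p(p-1)T_p(\cdot,\cdot,x,\dots,x)$. For $p=2$ it equals $2T_2$. For $p\ge3$, apply (6) at the vectors $z_i/\sqrt{p-2}$, where $z_3,\dots,z_p$ are independent standard Gaussians.

In either case, $T_p(\cdot,\cdot,z_3,\dots,z_p)$ is a linear combination of matrices each distributed as $\nabla^2F(X)$. The number of terms and the coefficients depend only on $p$. Lemma 1(a) gives $\bar L(T_p)\le C\Phi(F)$, and we take the matrix supplied by Lemma 3.

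If $1\in\{q,q-1\}$, we use the matrix $\Sigma'=(I+T_1T_1^\top)^{-1}$ for $p=1$. Both $\beta(\Sigma')$ and $\|T_1^{\Sigma'}\|^2$ are at most $\log(1+\|T_1\|^2)\le\Phi(F)$.

Combine the chosen matrices by Lemma 1(d), and then raise every eigenvalue above $1/2$ to $1$. The latter operation does not increase $\beta$, and multiplies the squared tensor norms by at most $2^q$. We obtain $\Sigma$, with spectrum in $(0,1/2]\cup\{1\}$, such that
$$\beta(\Sigma)+\|T_q^\Sigma\|^2+\|T_{q-1}^\Sigma\|^2+\|((\Sigma^{1/2})^{\otimes(q-1)}\otimes I)T_q\|^2\le C\Phi(F). \tag{9}$$
The last two terms on the left are omitted when $q=1$.

**Step 2: the round.** We use a randomized quantizer with exactly Gaussian error; see Hegazy and Li (2022). Fix an orthonormal eigenbasis of $\Sigma$. For each basis vector $u$ with eigenvalue $\sigma\le1/2$, put $a=(\sigma^{-1}-1)^{1/2}$.

For each machine and each such $u$, draw fresh independent public variables $\chi\sim\chi_3$ and $U\sim\mathrm{Unif}[-1/2,1/2]$. Machine $k$ writes the integer $j$ nearest to
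$$\frac{a\langle u,X_k\rangle}{2\chi}+U,$$
and everyone computes $y=2\chi(j-U)$.

Given $X_k$ and $\chi$, the error $y-a\langle u,X_k\rangle$ is uniform on $[-\chi,\chi]$. This is also the law of one coordinate of a standard Gaussian vector in $\mathbb R^3$ given its length $\chi$. Hence the error is $\mathcal N(0,1)$ and independent of $X_k$.

Since $\mathbb E\chi^{-1}<\infty$, we have $\mathbb E|j|\le C(1+a)$. A prefix-free code of length $O(1+\log(1+|j|))$ therefore uses at most $C\log(1/\sigma)$ bits on average. The round costs at most $C\beta(\Sigma)$.

Given all the $y$'s, the $X_k$ are independent with laws $\mathcal N(\mu_k,\Sigma)$. The means $\mu_k$ are public and are i.i.d. $\mathcal N(0,I-\Sigma)$. Machine $k$ computes $\xi_k=\Sigma^{-1/2}(X_k-\mu_k)$. These are independent standard Gaussian vectors, independent of the $y$'s. With $\mu$, $\xi$ and $F_\mu$ defined as in part (i), we have $F(X)=F_\mu(\xi)$.

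**Step 3: two degrees disappear.** The Hermite tensors of $F_\mu$ of orders $q$ and $q-1$ are the tensors of its homogeneous parts of those degrees. They are
$$T_q^\Sigma\qquad\text{and}\qquad\{T_{q-1}+q\,T_q(\cdot,\dots,\cdot,\mu)\}^\Sigma.$$
Let $R_\mu$ be the sum of these two Hermite components, keeping only the first if $q=1$. Since $\mathbb E\mu\mu^\top\preceq I$, (1) and (9) give
$$\mathbb ER_\mu(\xi)^2+\mathbb E\|\nabla^2R_\mu(\xi)\|^2\le C\Phi(F).$$

The polynomial $G_\mu=F_\mu-R_\mu$ has degree at most $\max(q-2,0)$. By Lemma 1, $\mathbb EL(\nabla^2G_\mu(\xi))\le C\Phi(F)$. Orthogonality gives $\mathbb E\operatorname{Var}(G_\mu(\xi)\mid\mu)\le\operatorname{Var}F(X)$. Jensen's inequality now shows that $\mathbb E\Phi(G_\mu)\le C\Phi(F)$.

Run the inductively constructed protocol for $G_\mu$ on the $\xi_k$, with fresh coins, and return its output. The total cost plus error is at most
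$$C\beta(\Sigma)+2\,\mathbb ER_\mu(\xi)^2+C\,\mathbb E\Phi(G_\mu)\le C\Phi(F).$$
The number of rounds is $\lceil q/2\rceil$. The law of $\mu$ does not depend on $K$, so by induction neither do the cost and the error. All choices can be made measurably, because at the price of a factor 2 the matrix in Lemma 3 can be taken from a fixed countable dense set containing $I$. □

## 5 Proofs of Results Related to U-statistics

Let $f_d$ be the part of $f$ involving only $\phi_1,\dots,\phi_d$. Let $F_d$ be its Hermite polynomial, and put $\delta_d^2=q!\,\|f-f_d\|^2$, which tends to zero. The next lemma transfers protocols in both directions.

**Lemma 4.** *Assume (C1) and (C2), and fix $d$. The following conversions preserve the cost and the number of rounds.*

*(a) A sequence of protocols with risk $\mathcal R$ yields, for every $\eta>0$ and all large $n$, a Gaussian protocol for $F_d$ on $K_n$ machines with error at most $(\sqrt{\mathcal R}+\delta_d)^2+\eta$.*

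*(b) Gaussian protocols for $F_d$ on $K_n$ machines with error at most $D$ yield a sequence of protocols with risk at most $(\sqrt D+\delta_d)^2$.*

*Proof of Lemma 4.* Put
$$W_k=n^{-1/2}\sum_{i=1}^n(\phi_1,\dots,\phi_d)(Z_{k,i}),\qquad W=K^{-1/2}\sum_kW_k.$$
The classical expansion of finite-rank degenerate U-statistics states that
$$N^{q/2}U_N(f_d)=F_d(W)+o_{\mathbb P}(1);$$
see Rubin and Vitale (1980) or the proof of Theorem 12.10 in van der Vaart (1998). Also $N^q\,\mathbb EU_N(f-f_d)^2\to\delta_d^2$.

The central limit theorem and $\mathbb E\|W_k\|^2=d$ imply that $W_k$ converges to $\mathcal N(0,I_d)$ in the quadratic Wasserstein distance. We can therefore couple the sample of machine $k$ with $X_k\sim\mathcal N(0,I_d)$, independently and identically over $k$, so that $\mathbb E\|W_k-X_k\|^2\to0$. The differences are centred, so
$$\mathbb E\|W-X\|^2=\mathbb E\|W_1-X_1\|^2\to0$$
for any sequence $K_n$. Hence, for every $M$,
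$$\limsup_n\mathbb E\min\{(S_N-F_d(X))^2,M\}\le\delta_d^2.$$

Using private coins, a machine can generate either member of its coupled pair from the other. The functional $\{\mathbb E\min(Y^2,M)\}^{1/2}$ satisfies the triangle inequality, which proves (b).

For (a), we also clip the output to $[-\sqrt M/2,\sqrt M/2]$. Its squared error is then at most
$$\min\{(\widehat S-F_d(X))^2,M\}+4F_d(X)^2\,\mathbf 1\{|F_d(X)|>\sqrt M/2\}.$$
The last term has expectation below $\eta/2$ when $M$ is large. □

*Proof of Theorem 1.* Define
$$\psi(x)=\min_{y\ge0}(xe^{-y}+y)=\min(x,1)+\log_+x,\qquad\Psi(t)=\mathbb E\sum_l\psi(s_l^2/t).$$
Choosing $y=\log_+(s_l^2/t_B)$ in the $l$th term gives
$$\Psi(t)\le B+D_f(B)/t,\qquad\text{with equality at }t=t_B. \tag{10}$$

Since $\log(1+x)\le\psi(x)\le2\log(1+x)$, the quantity $\Psi(t)$ is within a factor 2 of $\mathbb EL(H/\sqrt t)$. Lemma 1(a) extends to Hilbert–Schmidt matrices by approximation, and $\mathbb E\|H-\nabla^2F_d(X)\|^2\to0$ by (1). Thus, as $d\to\infty$, the upper and lower limits of $\mathbb EL(\nabla^2F_d(X)/\sqrt t)$ are within absolute constant factors of $\Psi(t)$.

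For (i), apply Lemma 4(a), and then Theorem 2(i) to $F_d/\sqrt t$. Letting $\eta\to0$ and $d\to\infty$ gives
$$B+\mathcal R/t\ge C^{-1}\Psi(t)\qquad\text{for all }t>0.$$
At $t=t_{CB}$, the right side equals $B+C^{-1}D_f(CB)/t$ by (10). This proves (i).

For (ii), we first remove the variance term in Theorem 2(ii). The entries of $H_d=\nabla^2F_d(X)$ are Gaussian polynomials of degree at most $q-2$. Hypercontractivity (Janson, 1997, Chapter 5) and Minkowski's inequality give
$$\mathbb E\|H_d\|^4\le9^{q-2}(\mathbb E\|H_d\|^2)^2.$$
By (1) and the Paley–Zygmund inequality, $\|H_d\|^2\ge\operatorname{Var}F_d(X)$ with probability at least $9^{2-q}/4$. Lemma 1(a) then yields
$$\log(1+\operatorname{Var}F_d(X)/t)\le C\,\mathbb EL(H_d/\sqrt t).$$

Let $\mathcal A$ be the set of pairs $(B',D')$ for which some sequence of $\lceil q/2\rceil$-round protocols has cost at most $B'$ and risk at most $D'$. It is closed under increasing either coordinate. It is also convex, since a public coin can choose between two protocols. Theorem 2(ii), Lemma 4(b) and (10) show that, for all $B,t>0$,
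$$\inf_{\mathcal A}(B'+D'/t)\le C\Psi(t)\le CB+CD_f(B)/t.$$

Letting $t\to0$ and $t\to\infty$ covers the two coordinate directions. Hence no line strictly separates $(CB,CD_f(B))$ from $\mathcal A$, and this point lies in the closure of $\mathcal A$. Both of its coordinates are positive, so $(2CB,2CD_f(B))\in\mathcal A$. Rescaling $B$ proves (ii). □

*Proofs of Corollaries 1 and 2.* Theorem 1(i) gives $D_f(CB)\le C\mathcal R$. Applying Theorem 1(ii) with budget $C^2B$ proves Corollary 1.

For Corollary 2, the Hoeffding components of order above $q$ contribute $O_{\mathbb P}(N^{-(q+1)/2})$. Thus (C2) holds with the stated kernel. □

## 6 Proof of the Theorem Related to the Number of Rounds

*Proof of Theorem 3.* The Hermite polynomial of the chain kernel is
$$F(A_1,\dots,A_q)=r^{-(q-1)/2}A_1\cdots A_q.$$
The diagonal blocks of its Hessian vanish. For $g<g'$, block $(g,g')$ factors through the vector $A_1\cdots A_g\in\mathbb R^{1\times r}$, so it has rank at most $r$. Hence $\operatorname{rank}H\le q^2r$.

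Take $y=B/(q^2r)$ in the first $q^2r$ terms of $\Psi(t_B)$. By (1) and (10),
$$D_f(B)\le q(q-1)\exp\{-B/(q^2r)\}.$$
Part (i) now follows from Theorem 1(ii).

For (ii), put $R=\lceil q/2\rceil-1$, so that $q\in\{2R+1,2R+2\}$. Suppose the claim fails for every $C$. Lemma 4(a), with $\delta_d=0$, then gives a sequence of $R$-round Gaussian protocols with $K\ge q$, $B/r^2\to0$ and $D\to0$. All limits below are taken along this sequence.

**Step 1: one group for each block.** Split the machines into groups $\mathcal G_1\ni1,\dots,\mathcal G_q$, each of size at least $K/(2q)$. A machine $k\in\mathcal G_g$ holds block $g$ of its input privately; call it $\xi_k$. Its other blocks are drawn publicly. Put
$$A_g=|\mathcal G_g|^{-1/2}\sum_{k\in\mathcal G_g}\xi_k.$$

Run $2^q$ copies of the protocol in parallel, multiplying the private blocks in $\mathcal G_g$ by $\varepsilon_g$. Average the outputs with signs $\varepsilon_1\cdots\varepsilon_q$ and rescale. By multilinearity, this estimates $F(A_1,\dots,A_q)$ with error at most $CD$.

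By Markov's inequality, we may fix all public variables while increasing the cost and the error by a factor of at most 3. Let $\Pi_i$ be the board after round $i$, with $\Pi_0$ and $\Pi_{-1}$ trivial. Let $\mathcal Z_g$ collect the inputs and private coins of $\mathcal G_g$.

Let $\nu_{g,i}$ be the law of $A_g$ given $\Pi_i$. The groups are independent given $\Pi_{i-1}$, and they write simultaneously. So $\nu_{g,i}$ depends only on $\Pi_{i-1}$ and on the words written by $\mathcal G_g$ in round $i$. In particular,
$$\nu_{g,i}\text{ is a function of }(\Pi_{i-1},\mathcal Z_g). \tag{11}$$

The entropy power inequality (Cover and Thomas, 2006, Chapter 17) implies that the differential entropy of a normalized sum of independent vectors is at least the average of their entropies. Applying it conditionally on $\Pi_i$, and then using (7), we obtain
$$\mathbb E\,\mathrm{KL}(\nu_{g,i}\|\gamma)=I(A_g;\Pi_i)\le\frac1{|\mathcal G_g|}\sum_{k\in\mathcal G_g}I(\xi_k;\Pi_i)\le CB. \tag{12}$$

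**Step 2: Gaussian replacements.** Put $\tau(g)=g-1$ for $g\le R$, and $\tau(g)=q-g$ for $g\ge R+2$. The law $\nu_{g,\tau(g)}$ is absolutely continuous, so it has an optimal transport map to $\gamma$ (Brenier, 1991). Let $G_g$ be the image of $A_g$ under this map. In particular, $G_1=A_1$ and $G_q=A_q$.

The inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ of Talagrand (1996), together with (12), gives $\mathbb E\|A_g-G_g\|^2\le CB$. By conditional independence and (11):

- $G_g$ is standard Gaussian and independent of $(\Pi_{\tau(g)},(\mathcal Z_{g'})_{g'\ne g})$.
- $G_g$ is a function of $(\Pi_{\tau(g)-1},\mathcal Z_g)$.

Set $v_g=r^{-g/2}A_1\cdots A_g$ and $\widetilde v_g=r^{-g/2}G_1\cdots G_g$, with $\widetilde v_0=1$. All the $A_g$ and $G_g$ have operator norm $O_{\mathbb P}(\sqrt r)$. For $2\le g\le R$,
$$v_g-\widetilde v_g=r^{-1/2}(v_{g-1}-\widetilde v_{g-1})A_g+r^{-1}\widetilde v_{g-2}G_{g-1}(A_g-G_g).$$

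Condition on $\Pi_{g-2}$ and on all $\mathcal Z_{g'}$ with $g'\ne g-1$. This fixes $\widetilde v_{g-2}$ and $A_g-G_g$, while $G_{g-1}$ remains standard Gaussian. The conditional second moment of the last term is therefore
$$\|\widetilde v_{g-2}\|^2\,\|A_g-G_g\|^2/r^2=o_{\mathbb P}(1).$$
By induction, $\|v_R-\widetilde v_R\|=o_{\mathbb P}(1)$.

Let $w=r^{-(q-R-1)/2}A_{R+2}\cdots A_q$, and define $\widetilde w$ in the same way from the $G_g$. The same argument, started from the right end, gives $\|w-\widetilde w\|=o_{\mathbb P}(1)$.

**Step 3: the middle block.** Let $u$ and $\widetilde u$ be the vectorizations of $v_R^\top w^\top$ and $\widetilde v_R^\top\widetilde w^\top$. Then $F=\langle u,A_{R+1}\rangle$, and
$$\mathbb E\|u\|^2=1,\qquad\mathbb E\|u\|^4\le C,\qquad\|u-\widetilde u\|=o_{\mathbb P}(1).$$

Let $\Gamma$ be the covariance of $\nu_{R+1,R}$, and let $Q$ be its spectral projection for eigenvalues below $1/2$. Each such eigenvalue contributes more than $1/6$ to $\Delta(\Gamma)$. Thus (8) and (12) give $\mathbb E\operatorname{rank}Q\le CB$.

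Both $u$ and the estimate are determined by $\Pi_R$ and the $\mathcal Z_g$ with $g\ne R+1$. Conditioning on these variables gives
$$CD\ge\mathbb E\,u^\top\Gamma u\ge\tfrac12\big(1-\mathbb E\|Qu\|^2\big). \tag{13}$$

Now condition instead on $\Pi_{R-1}$ and the $\mathcal Z_g$ with $g\notin\{R,R+2\}$. This fixes $Q$, by (11), and every $G_g$ other than $G_R$ and $G_{R+2}$. Since $\tau(R+2)\ge R-1$, the matrix $G_{R+2}$ is independent of the conditioning variables and $G_R$ jointly. Since $\tau(R)=R-1$, the matrix $G_R$ is independent of the conditioning variables. The two are therefore conditionally independent standard Gaussians.

It follows that the conditional second-moment matrix of $\widetilde u$ is $r^{-2}I$ times a scalar that is $O_{\mathbb P}(1)$. As $\mathbb E\operatorname{rank}Q=o(r^2)$, we obtain $\|Q\widetilde u\|=o_{\mathbb P}(1)$, and hence $\|Qu\|=o_{\mathbb P}(1)$. The fourth-moment bound gives $\mathbb E\|Qu\|^2\to0$. Then (13) contradicts $D\to0$. □
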